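\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Does Spatial Dependence Cost a Logarithm? Exact Minimax Generalization Rates for Mixing Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier trained on an $n\times n$ image sees $n^2$ pixels but far fewer independent observations. For stationary, exponentially $\beta$-mixing fields of range $r$ and classes of VC dimension $d$, Young proved a generalization bound of order $(r/n)\log(n/\delta)\sqrt{d\log n}$ and a lower bound of order $r\sqrt d/n$. Are the logarithms necessary? We show that under the same hypotheses the minimax rate is $(r/n)\sqrt{d+\log(1/\delta)}$. This is a special case of a theorem with much weaker assumptions. It needs neither stationarity nor a common marginal, and asks only that each single pixel decouple from the pixels beyond distance $g$ at a rate $g^{-\alpha}$ with $\alpha>2$. The bound holds for the ordinary empirical risk, has no logarithm of $n$, and fails at $\alpha=2$. A lower bound matches it in image size, range, VC dimension and confidence simultaneously, for finite-range, exponential and polynomial mixing alike. The theorem covers Mat\'ern Gaussian fields, which the earlier hypothesis excludes. It also proves the conjectured space-time bound and closes the gap for piecewise stationary scenes.
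\end{abstract}

\section{Introduction}

Accuracy figures for land cover maps are computed from pixels that resemble their neighbors, and ignoring this resemblance makes a model look more reliable than it is~\cite{roberts,ploton}. Young~\cite{young} recently quantified the effect. For a stationary field on an $n\times n$ lattice that is exponentially $\beta$-mixing with range $r$, the main theorem of that paper bounds the uniform deviation of a subsampled empirical risk by
\begin{equation}\label{eq:young}
C\,\frac{r\log(n/\delta)}{n}\sqrt{d\log n}
\end{equation}
with probability $1-\delta$. The accompanying lower bound is of order $r\sqrt d/n$. The factor $\sqrt{\log n}$ can be removed by chaining. The factor $\log(n/\delta)$ is built into the blocking method of Yu~\cite{yu}, which needs all blocks to decouple at once. Under polynomial mixing, the same method loses a power of $n$.

For stationary sequences, uniform central limit theorems for VC classes were proved by Arcones and Yu~\cite{arcones} under polynomial $\beta$-mixing and by Rio~\cite{rio98} under summable $\beta$-mixing. These results are asymptotic and decouple the whole past from the whole future. Another line of work assumes bracketing entropy~\cite{dmr,deb,dkmw}, which VC dimension does not control. Barrera and Gobet~\cite{barrera} obtain finite-sample VC bounds by decoupling one observation at a time, with the losses of blocking. For random fields, Dedecker~\cite{dedecker} proved moment inequalities for scalar sums under conditions that compare one site with distant ones. Most recently, Chen, Liang and Wang~\cite{chen} found the optimal VC rate for samples with a common marginal under Dobrushin's condition. That condition restricts dependence at every distance, and it fails as soon as two adjacent pixels are copies of each other.

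We determine the exact rate for spatially mixing data. Theorem~\ref{thm:upper} is an upper bound without $\log n$ in which every pixel may have its own law and its own range, and only single pixels are required to decouple. Theorem~\ref{thm:lower} is a matching lower bound at every confidence level $\delta\le e^{-2}$. Under the hypotheses of~\cite{young}, they replace~\eqref{eq:young} by the optimal $(r/n)\sqrt{d+\log(1/\delta)}$. We then treat anisotropic, space-time and piecewise stationary fields, and show that a contiguous holdout needs no buffer to reach the rate $r/n$.

\section{Setup}\label{sec:setup}

We observe $Z_s=(X_s,Y_s)$ for $s\in\Lambda_n=\{1,\dots,n\}^2$, with values in a standard Borel space. Let $P_s$ be the law of $Z_s$, and write $P_sf=\int f\,dP_s$ and $Z_A=(Z_s)_{s\in A}$. Let $\mathcal H$ be a class of classifiers, taken countable to avoid measurability questions. The losses $\ell_h(x,y)=\one[h(x)\ne y]$ are assumed to form a class of VC dimension $d\ge1$. For binary labels, $d$ is the VC dimension of $\mathcal H$. Put
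\[
\hat R(h)=\frac1{n^2}\sum_{s}\ell_h(Z_s),\qquad R(h)=\frac1{n^2}\sum_sP_s\ell_h,\qquad D_n=\sup_{h\in\mathcal H}|\hat R(h)-R(h)|.
\]
An empirical risk minimizer has excess risk at most $2D_n$.

Let $\beta(U,U')$ be the total variation distance between the joint law of $(U,U')$ and the product of its marginals. If $\Phi(z)=\Phi(z,Z_A)$ is jointly measurable and $|\Phi|\le c$, then
\begin{equation}\label{eq:decouple}
\bigl|\E[\Phi(Z_s)-P_s\Phi]\bigr|\le2c\,\beta(Z_s,Z_A).
\end{equation}

\begin{definition}[One-pixel mixing]\label{def:mixing}
For $g\ge0$, let $\beta_s(g)=\beta(Z_s,Z_A)$ with $A=\{t\in\Lambda_n:\|t-s\|_\infty\ge g\}$. An \emph{$\alpha$-profile} is a function $\varrho:[0,\infty)\to[1,\infty)$ such that
\[
\varrho(u)\le\varrho(u+v)\le e^{v/\alpha}\varrho(u)\qquad(u,v\ge0).
\]
Pixel $s$ \emph{has profile} $\varrho$ if $\beta_s(\varrho(u))\le e^{-u}$ for all $u\ge0$. We write
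\begin{equation}\label{eq:psi}
\Psi_\varrho(u)=\Bigl(d\,\varrho(u)^2+\int_0^u\varrho(v)^2\,dv\Bigr)^{1/2}.
\end{equation}
\end{definition}

Thus $\varrho(u)$ is a distance at which the dependence of one pixel on the rest has fallen to $e^{-u}$. Finite range corresponds to $\varrho\equiv r$, and the decay $(r/g)^\alpha$ to $\varrho(u)=re^{u/\alpha}$. The decay $c_0e^{-c_1g/r}$ gives the $3$-profile $Cr(1+u/3)$, with $C$ depending on $c_0,c_1$. Taking $v=\alpha\log(g/\varrho(u))$ in the definition yields
\begin{equation}\label{eq:tail}
\beta_s(g)\le e^{-u}\bigl(\varrho(u)/g\bigr)^\alpha\qquad\text{for }g\ge\varrho(u).
\end{equation}

We compare this with the hypothesis of~\cite[Sec.~II and Thm.~1]{young}.

\begin{definition}[Condition (Y)]
The field is strictly stationary on $\Z^2$, and there is a finite-valued variable $\tau$ such that the law of $Z_s$ given $\tau=t$ depends on neither $s$ nor $t$. Let $\beta^*(g)$ be the supremum of $\beta(Z_S,Z_T)$, computed given $\tau=t$, over all $t$ and all finite $S,T\subset\Z^2$ at distance at least $g$. It is required that $\beta^*(g)\le c_0e^{-c_1g/r}$ for integers $g\ge1$. We denote by
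\[
m=1+\bigl\lfloor (r/c_1)\log\max(c_0,1)\bigr\rfloor
\]
the least positive integer with $c_0e^{-c_1m/r}<1$.
\end{definition}

For fixed $c_0>1$ and $c_1>0$, the integer $m$ is of order $r$. Bradley~\cite{bradley} showed that $\beta$-mixing over unrestricted sets forces a stationary field to have finite range. Part (b) below adapts this observation to the conditional laws given $\tau$, which need not be stationary.

\begin{lemma}[Comparison]\label{lem:compare}
Under (Y), every pixel satisfies (a) $\beta_s(g)\le\beta^*(g)$ for all $g\ge1$, and (b) $\beta_s(m)=0$.
\end{lemma}

\begin{proof}
(a) Since $Z_s$ is independent of $\tau$, the joint law of $(Z_s,Z_A)$ and the product of its marginals are the same mixture of their conditional versions. Total variation is convex.

(b) Suppose not. Then there are a finite set $T$ at distance at least $m$ from $0$ and measurable sets $B,B'$ with $\vartheta=\Cov(\one_B(Z_0),\one_{B'}(Z_T))>0$. Given $k$, choose $g\ge m$ with $\beta^*(g)\le1/k$, and sites $s_1,\dots,s_k$ such that the sets $s_i+(T\cup\{0\})$ are at mutual distance at least $g$. Put
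\[
\xi_i=\one_B(Z_{s_i})-P_0(B),\qquad\zeta_i=\one_{B'}(Z_{s_i+T}),\qquad H=\frac1k\sum_i\xi_i\zeta_i .
\]
By stationarity $\E H=\vartheta$, so $\E_tH\ge\vartheta$ for some $t$, where $\E_t$ is expectation given $\tau=t$. Distinct summands have conditional covariance at most $2/k$, so $\Var_tH\le3/k$.

Now draw $(\xi_i)$ and $(\zeta_i)$ independently from their conditional laws. Since $\E_t\xi_i=0$, the second moment of $H$ is then at most $k^{-2}\sum_{i,j}|\E_t\xi_i\xi_j|\le3/k$. The sets $\{s_i\}$ and $\bigcup_i(s_i+T)$ are at distance at least $m$. Chebyshev's inequality for the event $\{H>\vartheta/2\}$ under the two laws gives $\beta^*(m)\ge1-24/(k\vartheta^2)$. Letting $k\to\infty$ contradicts $\beta^*(m)<1$.
\end{proof}

In particular, the Gaussian field with exponential covariance, which is the model simulated in~\cite{young}, does not satisfy (Y). It does satisfy Definition~\ref{def:mixing}, uniformly in $r$.

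\begin{lemma}[Mat\'ern fields]\label{lem:gauss}
Let the $p$ bands of $X$ be independent centered Gaussian fields with covariance $c((s-t)/r)$, where $c(0)=1$ and $c$ has spectral density $\hat c(\xi)\propto(1+|\xi|^2)^{-\nu-1}$ on $\mathbb R^2$, $\nu>0$. Let $Y_s$ be a function of $X_s$ and of noise that is independent across sites and of $X$. Then $\beta_s(g)\le C_{\nu,p}\,e^{-g/(4r)}$. The exponential covariance is the case $\nu=1/2$.
\end{lemma}

\begin{proof}
Since $c(x)\propto|x|^\nu K_\nu(|x|)$, each derivative of $c$ is $O(e^{-|x|/2})$ on $|x|\ge1$. We may assume that $G=g/r$ is large. Let $c_G$ be $c$ times a smooth cutoff that vanishes on $|x|\le G-1$, equals $1$ on $|x|\ge G$, and has derivatives bounded uniformly in $G$.

In one band, take $H=\sum_ta_tX_t$ over sites at distance at least $g$ from $s$, and put $A(\xi)=\sum_ta_te^{i\xi\cdot(t-s)/r}$. Then $\Cov(X_s,H)=\int A\hat c_G$ and $\Var H=\int|A|^2\hat c$. By Cauchy--Schwarz and Plancherel, the largest correlation $\rho$ between $X_s$ and such an $H$ satisfies
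\[
\rho^2\le\int|\hat c_G|^2/\hat c\le C\sum_{|k|\le\lceil\nu+1\rceil}\|\partial^kc_G\|_{L^2}^2\le Ce^{-G/2}.
\]
The mutual information between $Z_s$ and the distant pixels is therefore at most $-\frac p2\log(1-\rho^2)\le Ce^{-G/2}$. Pinsker's inequality finishes the proof.
\end{proof}

\section{Upper Bound}\label{sec:upper}

The proof does not compare the image with an independent sample. We select a nearly worst classifier by a rule that barely changes when a pixel is deleted. To bound the contribution of pixel $s$, we delete its neighbors in order of distance and apply~\eqref{eq:decouple} to each small change. This is done at every level of a chaining, and the chain stops earlier for pixels of longer range. A cutoff confines the whole calculation to an event of small probability, which produces the dependence on the confidence level.

Several ingredients have earlier sources. Deletion in order of distance is the device used for scalar sums by Rio~\cite{riobook} and Dedecker~\cite{dedecker}. Bounding a maximum through a stable exponential-weights choice appears in~\cite{bassily,steinke}, and subsampling is used to stabilize VC learners in~\cite{dagan}. Lemma~\ref{lem:count} uses the double sample of~\cite{vc} and plays the role that the bound on rare disagreements plays in~\cite{chen}. The final iteration is a good-$\lambda$ argument in the manner of~\cite{bg}.

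We use two standard facts about a $\{0,1\}$-valued class of VC dimension at most $d$. It has at most $(e+ek/d)^d$ traces on $k$ points (Sauer's lemma). For every probability measure $\mu$ and $\epsilon\in(0,1]$, it contains an $\epsilon$-net in $L^1(\mu)$ of size at most $e(d+1)(2e/\epsilon)^d$~\cite{haussler}.

\emph{Neighborhoods.} For later use, we work on any finite $\Lambda\subset\Z^q$ with any norm. List $\Z^q$ as $v_0=0,\pm v_1,\pm v_2,\dots$ in order of nondecreasing norm, and set
\[
B_k=\{\pm v_i:0\le i<k\},\qquad A_{s,k}=\Lambda\setminus(s+B_k),\qquad b_s(k)=\beta(Z_s,Z_{A_{s,k}}).
\]
Each $B_k$ is symmetric, $A_{s,0}=\Lambda$, and passing from $k$ to $k+1$ deletes at most two sites. Let $\mathcal F$ be a finite $\{0,1\}$-valued class of VC dimension at most $d$, and put
\[
S_A(f)=\sum_{s\in A}\bigl(f(Z_s)-P_sf\bigr),\qquad M_A=\max_{f\in\mathcal F}|S_A(f)|,\qquad M=M_\Lambda.
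\]
Deleting a site changes $M_A$ by at most $1$, so $|M_{A_{s,k}}-M|\le2k$.

\emph{Standing assumptions.} For Lemmas~\ref{lem:count}--\ref{lem:step}, fix $\gamma>1$, $\eta\in(0,1]$, integers $a_s\ge1$ with sum $V$, and reals $x,y$ such that
\begin{equation}\label{eq:standing}
b_s(k)\le\eta\,(a_s/k)^\gamma\quad(k\ge a_s),\qquad\PP(M>x)\le\eta,\qquad0<y\le\sqrt{V/d}.
\end{equation}
In these lemmas $C$ depends only on $\gamma$. Put $W=V/y$, so that $dy\le W$. Let $\kappa=(1-1/\gamma)/2$ and $\mathcal E=\{M>x+4y\}$. Define the probability measure $\mu=V^{-1}\sum_sa_sP_s$.

\emph{Levels.} For $j\ge1$, let
\[
L_j=\{s:a_s\le2^{-j}y\},\qquad K_j=\lfloor2^{-\kappa j}y\rfloor,\qquad\omega_s=2^ja_s/y\quad(s\in L_j).
\]
Only finitely many $L_j$ are nonempty, and we consider only those. The weights depend on $j$. They satisfy $\omega_s\le1$ and $\sum_{s\in L_j}\omega_s\le2^jW$, and $\omega_s>1/2$ on $L_j\setminus L_{j+1}$. For $s\in L_j$ we have $1\le a_s\le K_j$, and hence $K_j\ge2^{-\kappa j}y/2$. Using $\gamma-1=2\kappa\gamma$,
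\begin{equation}\label{eq:far}
\sum_{s\in L_j}b_s(K_j)\le\eta\,2^\gamma2^{\kappa\gamma j}\sum_{s\in L_j}\frac{a_s}{y}\,2^{-(\gamma-1)j}\le C\eta W2^{-\kappa j}.
\end{equation}
Let $\mathcal D_j$ consist of the functions $\varphi=|f-f'|$ with $f,f'\in\mathcal F\cup\{0\}$ and $\mu\varphi\le5\cdot4^{-j}$. Then
\begin{equation}\label{eq:mass}
\sum_{s\in L_j}\omega_sP_s\varphi\le2^jW\mu\varphi\le5W2^{-j}\qquad(\varphi\in\mathcal D_j).
\end{equation}
The first lemma bounds the empirical counterpart $U_j=\max_{\varphi\in\mathcal D_j}\sum_{s\in L_j}\omega_s\varphi(Z_s)$.

\begin{lemma}[Disagreement counts]\label{lem:count}
$\E[\one_{\mathcal E}U_j]\le C\eta W\,j\,2^{-\kappa j}$.
\end{lemma}

\begin{proof}
Write $K=K_j$ and $p_s=\omega_s/(8K)$. Independently of each other and of the field, give each $s\in L_j$ color $1$ with probability $p_s$, color $2$ with probability $p_s$, and no color otherwise. Call a colored site $s$ \emph{isolated} if no other site of $s+B_K$ is colored. Let $I_i$ be the set of isolated sites of color $i$, and $I=I_1\cup I_2$. Since $|B_K|\le2K$, a union bound gives $\PP(s\in I_1)\ge p_s/2$. Also $\E|I|\le2^jW/K$.

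If $s\in I_2$, then $I_1\subseteq A_{s,K}$. Moreover, erasing the color of $s$ leaves $I_1$ unchanged, because $B_K$ is symmetric. Hence, for every set $J$,
\begin{equation}\label{eq:erase}
\PP(I_1=J,\ s\in I_2)\le\frac{p_s}{1-2p_s}\PP(I_1=J)\le2p_s\PP(I_1=J).
\end{equation}

Let $T_i(\varphi)=\sum_{s\in I_i}\varphi(Z_s)$. Given the field and the set of colored sites, the colors are independent fair coins. Since $e^{1/3}+e^{-2/3}<2$, the conditional mean of $\exp\bigl((T_1(\varphi)-2T_2(\varphi))/3\bigr)$ is at most $1$. Summing over the traces of $\mathcal D_j$ on $Z_I$, and using Sauer's lemma and Jensen's inequality, we get
\[
\E\Bigl[\max_{\varphi\in\mathcal D_j}\bigl(T_1(\varphi)-2T_2(\varphi)\bigr)\Bigm|Z_\Lambda\Bigr]\le Cd\log\Bigl(e+\frac{2^jW}{Kd}\Bigr).
\]
Let $\varphi_J$ be the first maximizer of $\sum_{s\in J}\varphi(Z_s)$ in a fixed ordering of $\mathcal D_j$. It depends only on $Z_J$. Comparing $\varphi_{I_1}$ with the function that attains $U_j$ gives
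\begin{equation}\label{eq:double}
\frac{U_j}{16K}\le\E[T_1(\varphi_{I_1})\mid Z_\Lambda]\le2\,\E[T_2(\varphi_{I_1})\mid Z_\Lambda]+Cd\log\Bigl(e+\frac{2^jW}{Kd}\Bigr).
\end{equation}

Fix $s$ and $J\subseteq A=A_{s,K}$. Since $K\le y$, we have $\mathcal E\subseteq\{M_A>x+2y\}\subseteq\{M>x\}$. The middle event and $\varphi_J$ are determined by $Z_A$, so~\eqref{eq:decouple} yields
\[
\E[\one_{\mathcal E}\,\varphi_J(Z_s)]\le\E[\one_{\{M>x\}}P_s\varphi_J]+2b_s(K).
\]
Multiply by $\PP(I_1=J,\,s\in I_2)$, apply~\eqref{eq:erase} on the right, and sum over $s$ and $J$. By~\eqref{eq:mass} and~\eqref{eq:far},
\[
\E[\one_{\mathcal E}T_2(\varphi_{I_1})]\le\frac1{4K}\Bigl(5\eta W2^{-j}+2\sum_{s\in L_j}b_s(K)\Bigr)\le\frac{C\eta W2^{-\kappa j}}K.
\]
Finally, $z=Kd/W\le2^{-\kappa j}$ and $z\log(e+2^j/z)$ increases with $z$. So $Kd\log(e+2^jW/(Kd))\le CWj2^{-\kappa j}$. Multiplying~\eqref{eq:double} by $16K\one_{\mathcal E}$ and taking expectations proves the lemma.
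\end{proof}

For $j\ge1$, let $\pi_jf$ be a point nearest to $f$ in a smallest $4^{-j}$-net of $\mathcal F$ in $L^1(\mu)$, and let $\pi_0f=0$. The links at level $j$ are
\[
\mathcal G_j=\{\pm(\pi_jf-\pi_{j-1}f):f\in\mathcal F\}.
\]
We have $\log|\mathcal G_j|\le Cdj$, and $|\varphi|\in\mathcal D_j$ for all $\varphi\in\mathcal G_j$. Let $\chi:\mathbb R\to[0,1]$ equal $0$ below $x+6y$, equal $1$ above $x+8y$, and be linear in between.

\begin{lemma}[One level of the chain]\label{lem:link}
$\E\bigl[\chi(M)\max_{\varphi\in\mathcal G_j}S_{L_j}(\varphi)\bigr]\le C\eta W/j^2$.
\end{lemma}

\begin{proof}
Put $K=K_j$ and $\lambda=j^3/y$, so that $\lambda K\le j^32^{-\kappa j}\le C$. For $s\in L_j$ and $0\le k\le K$, define
\[
G_k(\varphi)=\frac{\exp(\lambda S_{L_j\cap A_{s,k}}(\varphi))}{\sum_{\varphi'\in\mathcal G_j}\exp(\lambda S_{L_j\cap A_{s,k}}(\varphi'))},\qquad\chi_k=\chi(M_{A_{s,k}}),\qquad\Phi_k=\chi_k\sum_{\varphi\in\mathcal G_j}G_k(\varphi)\varphi.
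\]
The function $\Phi_k$ is determined by $Z_{A_{s,k}}$, and $|\Phi_k|\le1$. For $k=0$ these objects do not depend on $s$. The entropy of $G_0$ is at most $\log|\mathcal G_j|$, so
\begin{equation}\label{eq:gibbs}
\chi_0\max_{\varphi\in\mathcal G_j}S_{L_j}(\varphi)\le\chi_0\frac{\log|\mathcal G_j|}\lambda+\sum_{s\in L_j}\bigl(\Phi_0(Z_s)-P_s\Phi_0\bigr).
\end{equation}
The first term on the right has mean at most $C\eta dy/j^2\le C\eta W/j^2$.

Passing from $k$ to $k+1$ changes each sum in the exponents by at most $4$. Hence $G_{k+1}/G_k\in[e^{-8\lambda},e^{8\lambda}]$, and therefore
\[
G_k\le e^{8\lambda K}G_0\le CG_0,\qquad|G_k-G_{k+1}|\le C\lambda G_0.
\]
We also have $\chi_k\le\one_{\mathcal E}$ for $k\le K$, and $|\chi_k-\chi_{k+1}|\le1/y\le\lambda$. Thus, for $k<K$, the increment $\Delta_k=\Phi_k-\Phi_{k+1}$ is determined by $Z_{A_{s,k}}$ and satisfies, at every point $z$,
\begin{equation}\label{eq:increment}
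|\Delta_k(z)|\le C\lambda\one_{\mathcal E}\Gamma(z),\qquad\text{where }\Gamma=\sum_{\varphi\in\mathcal G_j}G_0(\varphi)|\varphi|\le1.
\end{equation}

In the term of~\eqref{eq:gibbs} indexed by $s$, write $\Phi_0=\Phi_K+\sum_{k<K}\Delta_k$, and split the sum at $k_s=\lceil2^{j/2}a_s\rceil$. We bound the means of the three parts, summed over $s\in L_j$.

\emph{The remainder $\Phi_K$.} By~\eqref{eq:decouple} and~\eqref{eq:far}, it contributes at most $C\eta W2^{-\kappa j}$.

\emph{Increments with $k\ge k_s$.} By~\eqref{eq:decouple}, \eqref{eq:standing} and $|\Delta_k|\le C\lambda$, they contribute at most
\[
C\lambda\sum_{s\in L_j}\sum_{k\ge k_s}\eta(a_s/k)^\gamma\le C\lambda\eta V2^{-(\gamma-1)j/2}\le C\eta Wj^32^{-\kappa j}.
\]

\emph{Increments with $k<k_s$.} There are at most $k_s\le2y2^{-j/2}\omega_s$ of them. By~\eqref{eq:increment}, they contribute at most
\[
C\lambda y2^{-j/2}\,\E\Bigl[\one_{\mathcal E}\sum_{s\in L_j}\omega_s\bigl(\Gamma(Z_s)+P_s\Gamma\bigr)\Bigr]\le Cj^32^{-j/2}\bigl(\E[\one_{\mathcal E}U_j]+5\eta W2^{-j}\bigr).
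\]
Here we used that $\Gamma$ is a convex combination of members of $\mathcal D_j$ and is the same for all $s$. By Lemma~\ref{lem:count}, the right side is at most $C\eta Wj^32^{-j/2}$.

Each of the three bounds is at most $C\eta W/j^2$.
\end{proof}

\begin{lemma}[One step in confidence]\label{lem:step}
Under~\eqref{eq:standing}, $\E[M\one_{\{M>x+8y\}}]\le C_*\eta V/y$, where $C_*$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
Stop the chain at level $j$ for the sites of $L_j\setminus L_{j+1}$:
\[
S_\Lambda(f)=S_{\Lambda\setminus L_1}(f)+\sum_{j\ge1}S_{L_j}(\pi_jf-\pi_{j-1}f)+\sum_{j\ge1}S_{L_j\setminus L_{j+1}}(f-\pi_jf).
\]
Sites outside $L_1$ have $a_s>y/2$, so there are at most $2W$ of them. Since $|f-\pi_jf|\in\mathcal D_j$ and $\omega_s>1/2$ on $L_j\setminus L_{j+1}$, the $j$th term of the last sum is at most $2U_j+10W2^{-j}$ in absolute value. Hence
\[
M\le12W+\sum_{j\ge1}\Bigl(\max_{\varphi\in\mathcal G_j}S_{L_j}(\varphi)+2U_j\Bigr).
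\]
Multiply by $\chi(M)$, which lies between $\one_{\{M>x+8y\}}$ and $\one_{\mathcal E}$. Then take expectations and sum the bounds of Lemmas~\ref{lem:count} and~\ref{lem:link}.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\alpha>2$, and suppose that each pixel $s\in\Lambda_n$ has an $\alpha$-profile $\varrho_s$. Put $\varrho^2=n^{-2}\sum_s\varrho_s^2$. For every $\delta\in(0,1)$ and $u=\log(1/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{h\in\mathcal H}|\hat R(h)-R(h)|\le\frac{C_\alpha}{n}\Bigl(d\,\varrho(u)^2+\int_0^u\varrho(v)^2\,dv\Bigr)^{1/2}.
\end{equation}
Moreover $\E D_n\le C_\alpha\varrho(0)\sqrt d/n$. The constant depends only on $\alpha$.
\end{theorem}

\begin{proof}
By monotone convergence we may assume that $\mathcal F=\{\ell_h\}$ is finite. Use the norm $\|\cdot\|_\infty$ on $\Z^2$, and let $\gamma=\alpha/2$.

For integers $i\ge0$, put $a_{s,i}=\lceil9\varrho_s(i)^2\rceil$. Let $k\ge a_{s,i}$ and $g=\sqrt k/3\ge\varrho_s(i)$. The ball of radius $g$ has at most $9g^2=k$ lattice points, so it lies in $B_k$. By~\eqref{eq:tail},
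\[
b_s(k)\le\beta_s(g)\le e^{-i}(a_{s,i}/k)^\gamma.
\]
This is the first condition of~\eqref{eq:standing}, with $\eta=e^{-i}$.

\emph{Iteration.} Define
\[
V_i=\sum_sa_{s,i},\qquad\sigma_i^2=dV_i+\sum_{l=0}^iV_l,\qquad y_i=V_i/\sigma_i\le\sqrt{V_i/d}.
\]
Let $x_0=0$ and $x_{i+1}=\max(x_i+8y_i,\,eC_*\sigma_i)$. We claim that $\PP(M>x_i)\le e^{-i}$. This is trivial for $i=0$. If it holds for $i$, Lemma~\ref{lem:step} gives
\[
\PP(M>x_{i+1})\le\frac{\E[M\one_{\{M>x_i+8y_i\}}]}{x_{i+1}}\le\frac{C_*e^{-i}\sigma_i}{eC_*\sigma_i}=e^{-i-1}.
\]
The $\sigma_i$ are nondecreasing, and
\[
\sum_{l=0}^iy_l\le\sum_{l=0}^i\frac{V_l}{\sqrt{V_0+\dots+V_l}}\le2\sqrt{V_0+\dots+V_i}\le2\sigma_i.
\]
Therefore $x_{i+1}\le(eC_*+16)\sigma_i$. Take $i=\lfloor u\rfloor$. Since $V_l\le10n^2\varrho(l)^2$ and $\varrho$ is nondecreasing, $\sigma_i^2\le20n^2\Psi_\varrho(u)^2$. As $D_n=M/n^2$, this proves~\eqref{eq:main}.

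The bound on the mean follows by integrating the tail, using $\Psi_\varrho(u)\le\varrho(0)e^{u/\alpha}\sqrt{d+u}$.
\end{proof}

\begin{corollary}[The rate under (Y)]\label{cor:young}
Under (Y), for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
D_n\le C\,\frac mn\sqrt{d+\log(1/\delta)},
\]
where $C$ is an absolute constant. For $n>m$, the same bound holds for the block empirical risk of~\cite{young} with single-pixel blocks and gap $m$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:compare}(b), every pixel has the $3$-profile $\varrho\equiv m$. The block risk averages over a square grid of $\lfloor n/(m+1)\rfloor^2$ pixels, each of which is independent of all the others. Apply Theorem~\ref{thm:upper} to that grid with $\varrho\equiv1$.
\end{proof}

\begin{remark}
Given Lemma~\ref{lem:compare}, the corollary can also be derived from the i.i.d.\ theory by splitting the lattice into independent subgrids, as in~\cite{janson}. That route is not available for fields of infinite range. For the decay $(r/g)^\alpha$, coupling a whole subgrid of spacing $g$ requires $(n/g)^2(r/g)^\alpha\lesssim\delta$, which at fixed $d$ and $\delta$ gives the rate $(r/n)^{\alpha/(\alpha+2)}$. Theorem~\ref{thm:upper} gives $r/n$.
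\end{remark}

\section{Lower Bound}\label{sec:lower}

In all lower bounds the labels are binary, and learners may be randomized and improper. We start from the randomly shifted super-pixel field of~\cite{young} and mix it with an i.i.d.\ field. A profile allows super-pixels of side $\varrho(v)$ if they occur with probability only $e^{-v}$. A failure probability $e^{-u}$ can then be divided between the appearance of large super-pixels and an unlucky draw of their labels. The best division recovers~\eqref{eq:psi}.

Fix points $z_1,\dots,z_d$ shattered by $\mathcal H$. For $\theta\in\{0,1\}^d$ and $\epsilon\in[0,1/4]$, let $Q_{\theta,\epsilon}$ be the law under which $X$ is uniform on these points and $\PP(Y=\theta_j\mid X=z_j)=1/2+\epsilon$. A classifier that disagrees with $\theta$ at $d/8$ or more of the points has excess risk at least $\epsilon/4$. The following testing bound is standard.

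\begin{lemma}[Testing]\label{lem:test}
Let $w\ge2$, and observe independent draws from $Q_{\theta,\epsilon_1},\dots,Q_{\theta,\epsilon_N}$, where $\sum_i\epsilon_i^2\le(d+w)/128$. For every randomized estimator there is a $\theta$ for which it errs in at least $d/8$ coordinates with probability greater than $e^{-w}$.
\end{lemma}

\begin{proof}
The Kullback--Leibler divergence between the Bernoulli laws with means $1/2\pm\epsilon$ is at most $16\epsilon^2$.

If $w\le d$, flipping one coordinate of $\theta$ gives divergence at most $1/4$, and hence total variation at most $1/2$. Under the uniform prior, the fraction of wrong coordinates then has mean at least $1/4$. So it is at least $1/8$ with probability at least $1/7>e^{-w}$.

If $w>d$, flipping all coordinates gives divergence at most $w/4$. A test between two laws with divergence $K$ errs with probability at least $e^{-K}/4$ under one of them~\cite[Thm.~2.2]{tsybakov}. So, for one of the two parameters, at least $d/2$ coordinates are wrong with probability at least $e^{-w/4}/4>e^{-w}$.
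\end{proof}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\varrho$ be an $\alpha$-profile with $\alpha>2$ and $\log\varrho$ concave. Let $n\ge1$ and $u\ge2$. For every learner $\hat h$ there is a strictly stationary field, all of whose pixels have profile $\varrho$, such that
\[
\PP\Bigl(R(\hat h)-\inf_{h\in\mathcal H}R(h)\ge c\min\{1,\Psi_\varrho(u)/n\}\Bigr)>e^{-u},
\]
where $c>0$ is absolute. The same holds among fields satisfying (Y), with $m\sqrt{d+u}$ in place of $\Psi_\varrho(u)$.
\end{theorem}

\begin{proof}
\textit{Step 1: Choice of scale.} Profiles are continuous. Let $w$ be the largest number in $[0,u]$ with $\varrho(u-w)\ge\varrho(u)/e$. Since $\varrho(u)\le e^{2/\alpha}\varrho(u-2)$, we have $w\ge2$. If $w<u$, then $\varrho(u-w)=\varrho(u)/e$, and concavity gives $\varrho(u-w')\le e^{-w'/w}\varrho(u)$ for $w\le w'\le u$. In both cases $\int_0^u\varrho^2\le2w\varrho(u)^2$. With $v=u-w$ and $k=\lfloor\varrho(v)\rfloor$, it follows that
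\begin{equation}\label{eq:scale}
\Psi_\varrho(u)^2\le8e^2k^2(d+w).
\end{equation}

\textit{Step 2: Construction.} Toss a coin that shows heads with probability $e^{-v}$. On tails, draw all pixels independently from $Q_{\theta,\epsilon}$. On heads, shift the $k\times k$ grid by a uniform offset, make one independent draw from $Q_{\theta,\epsilon}$ for each cell, and copy it to every pixel of the cell. Both branches are strictly stationary, and so is their mixture.

\textit{Step 3: Mixing.} Each pixel is independent of the coin and the offset. The convexity argument of Lemma~\ref{lem:compare}(a) gives $\beta_s(g)\le e^{-v}$ for $g>0$, and $\beta_s(g)=0$ for $g\ge k$. The first bound verifies the profile at arguments below $v$, and the second at all other arguments.

\textit{Step 4: Testing.} At most $N=\lfloor9\max(1,n/k)^2\rfloor$ cells meet $\Lambda_n$. Take $\epsilon=\min\{1/4,\sqrt{(d+w)/(128N)}\}$. On heads, $(\hat h(z_j))_j$ is a randomized estimator based on $N$ independent draws. By Lemma~\ref{lem:test}, for some $\theta$ the excess risk is at least $\epsilon/4$ with probability greater than $e^{-v}e^{-w}=e^{-u}$. By~\eqref{eq:scale}, $\epsilon/4\ge c\min\{1,\Psi_\varrho(u)/n\}$.

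\textit{Step 5: Condition (Y).} For $\varrho\equiv m$ we have $v=0$ and $k=m$. With $\tau$ the offset, $\beta^*(g)=0$ for $g\ge m$. For integers $1\le g<m$, the definition of $m$ gives $\beta^*(g)\le1\le c_0e^{-c_1g/r}$. So the field satisfies (Y).
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the rates in Table~\ref{tab:rates}. Empirical risk minimization over all pixels attains each of them without knowing the profile. In the first row the constants are absolute, so the dependence on $c_0$ and $c_1$ is sharp as well.

\begin{table}[ht]
\centering
\caption{Minimax excess risk at failure probability $\delta=e^{-u}\le e^{-2}$, up to constants and capped at one.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Assumption & Profile $\varrho(u)$ & Rate\\
\midrule
Condition (Y), or $\beta_s(m)=0$ & $m$ & $(m/n)\sqrt{d+u}$\\
$\beta_s(g)\le e^{3-3g/r}$ & $r(1+u/3)$ & $(r/n)\,u\sqrt{d+u}$\\
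$\beta_s(g)\le(r/g)^\alpha$, with $\alpha>2$ fixed & $re^{u/\alpha}$ & $(r/n)\,\delta^{-1/\alpha}\sqrt d$\\
\bottomrule
\end{tabular}
\end{table}

The restriction on the exponent in Theorem~\ref{thm:upper} is necessary, even for a single classifier.

\begin{proposition}[Failure at $\alpha=2$]\label{prop:critical}
For $n=4^J$, $J\ge1$, there are a field with $\beta_s(g)\le(2/g)^2$ and a classifier $h$ such that $|\hat R(h)-R(h)|\ge c\sqrt{\log n}/n$ with probability at least $c$, where $c>0$ is absolute.
\end{proposition}

\begin{proof}
Declare each dyadic square of side $2^j$ in $\Lambda_n$, $j\ge0$, active with probability $4^{-j}$, and give it a fair bit, all independently. Let $Y_s$ be the bit of the largest active square containing $s$. Take constant features and $h\equiv0$. For $g\ge1$, the same rule restricted to squares of side at most $g$ produces a fair bit $Y_s'$ that is independent of the pixels at distance at least $g$. Hence $\beta_s(g)\le\PP(Y_s\ne Y_s')\le\sum_{2^j>g}4^{-j}\le(2/g)^2$.

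Given the active squares, $2n^2(\hat R(h)-R(h))$ is a sum of independent signs weighted by the areas of the maximal active squares. Its variance is at least $H$, the sum of the squared areas of those with $1\le j\le J$. At each level, the squared areas of all active squares have total mean $n^2$ and variance at most $16^jn^2$. An active square is maximal with probability at least $2/3$. Thus $\E H\ge\frac23Jn^2$ and $\E H^2\le3J^2n^4$. Apply the Paley--Zygmund inequality to $H$, and then conditionally to the square of the signed sum.
\end{proof}

\section{Extensions to Other Scene Models}\label{sec:extensions}

Lemmas~\ref{lem:count}--\ref{lem:step} allow any lattice dimension, any norm and site-dependent ranges. The two extensions below therefore need only short arguments.

\subsection{Anisotropic and Space-Time Fields}

Let $\Lambda=\prod_{i=1}^q\{1,\dots,n_i\}$ and $r_1,\dots,r_q\ge1$. Measure distance in Definition~\ref{def:mixing} by $\|v\|=\max_i|v_i|/r_i$, average the risks over $\Lambda$, and put $n_{\mathrm{eff}}=\prod_i(n_i/r_i)$.

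\begin{theorem}[Directional ranges]\label{thm:aniso}
If every site has the $\alpha$-profile $\varrho$ with $\alpha>q$, then with probability at least $1-e^{-u}$,
\[
\sup_{h\in\mathcal H}|\hat R(h)-R(h)|\le C_{\alpha,q}\,\Psi_{\varrho^{q/2}}(u)\big/\sqrt{n_{\mathrm{eff}}}.
\]
If $\log\varrho$ is concave, $u\ge2$ and $n_i\ge r_i\varrho(u)$ for all $i$, then this rate, capped at one, is optimal in the sense of Theorem~\ref{thm:lower}, with $c$ depending on $q$.
\end{theorem}

\begin{proof}
A ball of radius $g\ge1$ has at most $(3g)^qr_1\cdots r_q$ lattice points. So the proof of Theorem~\ref{thm:upper} applies with $\gamma=\alpha/q$ and $a_{s,l}=\lceil(3\varrho(l))^qr_1\cdots r_q\rceil$.

For the lower bound, apply Step 1 of Theorem~\ref{thm:lower} to the $(2\alpha/q)$-profile $\varrho^{q/2}$. In Steps 2--4, use cells with sides $\lfloor r_i\varrho(v)\rfloor$. Their diameter is less than $\varrho(v)$, and at most $6^qn_{\mathrm{eff}}/\varrho(v)^q$ of them meet $\Lambda$.
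\end{proof}

For $q=2$ this gives the effective sample size $n^2/(r_1r_2)$ without logarithms. For $T$ acquisitions with spatial range $r$ and temporal range $r'$ it gives $n^2T/(r^2r')$, as conjectured in the discussion of~\cite{young}.

\subsection{Piecewise Stationary Fields}

Partition $\Lambda_n$ into $K$ regions, where region $k$ has $n_k^2$ pixels and integer range $r_k\ge1$. Put $\Sigma=\sum_kn_k^2r_k^2$. The upper and lower bounds of~\cite{young} for this setting differ by logarithms and by a factor of up to $\sqrt K$. The next theorem removes both gaps, and its upper bound does not assume independence between regions.

\begin{theorem}[Regional ranges]\label{thm:piecewise}
(a) If $\beta_s(g)\le(r_k/g)^\alpha$ throughout region $k$ for each $k$, with $\alpha>2$, then $\E D_n\le C_\alpha\sqrt{d\Sigma}/n^2$. If $\beta_s(r_k)=0$ there, then $D_n\le C\sqrt{(d+u)\Sigma}/n^2$ with probability at least $1-e^{-u}$.

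(b) Let $u\ge2$. Suppose that each region is a rectangle with sides at least $r_k$, and that $n_k\ge r_k\sqrt{d+u}$. For every learner there is a field with independent stationary regions and $\beta_s(r_k)=0$ in region $k$, on which the excess risk is at least $c\sqrt{(d+u)\Sigma}/n^2$ with probability greater than $e^{-u}$.
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:upper} with $\varrho_s(u)=r_ke^{u/\alpha}$ or $\varrho_s\equiv r_k$.

For (b), fill the regions independently with randomly shifted super-pixel fields of side $r_k$ and marginal $Q_{\theta,\epsilon_k}$. Use the same $\theta$ in all regions, and take
\[
\epsilon_k=\frac{r_k^2}{34}\sqrt{\frac{d+u}{\Sigma}}\le\frac14 .
\]
Region $k$ meets at most $9n_k^2/r_k^2$ cells. The squared biases of all draws therefore sum to at most $9(d+u)/34^2\le(d+u)/128$, and Lemma~\ref{lem:test} applies with $w=u$. The risk $R$ is the risk under $Q_{\theta,\bar\epsilon}$, where $\bar\epsilon=n^{-2}\sum_kn_k^2\epsilon_k=\sqrt{(d+u)\Sigma}/(34n^2)$.
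\end{proof}

\section{Consequences for Spatial Cross-Validation}

The analysis in~\cite{young} recommends separating folds by about $r\log n$ pixels. The deletion argument shows what a smaller separation costs, for learners of arbitrary complexity.

\begin{proposition}[Holdout error]\label{prop:cv}
Suppose that all pixels share one law and one $\alpha$-profile $\varrho$, with $\alpha>2$ and $r=\varrho(0)$. Let $\hat h$ be any classifier computed measurably from $Z_T$. Let $\hat R_{T'}$ be the empirical risk on a set $T'$ disjoint from $T$, and let $g_s$ be the distance from $s$ to $T$. Then
\[
\E|\hat R_{T'}(\hat h)-R(\hat h)|\le\frac{C_\alpha r}{\sqrt{|T'|}}+\frac2{|T'|}\sum_{s\in T'}\beta_s(g_s).
\]
\end{proposition}

\begin{proof}
Put $\xi_s=\ell_{\hat h}(Z_s)-R(\hat h)$, $H=\sum_{s\in T'}\xi_s$ and $y=r\sqrt{|T'|}$. Let $\psi(x)$ be $x/y$ clipped to $[-1,1]$, so that $|H|\le y+H\psi(H)$.

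Fix $s\in T'$, and let $H_j$ be the part of $H$ coming from sites at distance at least $j$ from $s$. For $j\le g_s$, both $\hat h$ and $H_j$ are determined by the pixels at distance at least $j$. Also $|\psi(H_j)-\psi(H_{j+1})|\le(8j+1)/y$. Telescoping from $j=0$ to $g_s$, and using~\eqref{eq:decouple} and~\eqref{eq:tail}, gives
\[
\E[\xi_s\psi(H)]\le2\beta_s(g_s)+\frac2y\sum_{j\ge0}(8j+1)\beta_s(j)\le2\beta_s(g_s)+\frac{C_\alpha r^2}y.
\]
Sum over $s$ and divide by $|T'|$.
\end{proof}

If $T$ and $T'$ are the left and right halves of the image, the last term of the proposition is at most $(C/n)\sum_{j\ge1}\min\{1,(r/j)^\alpha\}\le C_\alpha r/n$. A contiguous split thus has expected error $O(r/n)$ with no buffer at all. In a random pixelwise split most $g_s$ are bounded, and the last term need not be small.

\section{Discussion}

In a blocking argument, the relevant distance is the one at which dependence falls to about $\delta/n^2$. Theorem~\ref{thm:upper} shows that the distance at which it falls to $\delta$, for one pixel at a time, is enough. The size of the image therefore does not enter the area occupied by one effective sample.

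Some limitations remain. The constants are not optimized and are too large for numerical confidence intervals. The matching lower bound assumes binary labels and a log-concave profile. Its hard fields are in general non-ergodic mixtures, so a particular model, such as a Gaussian field, may have a better dependence on $\delta$. Proposition~\ref{prop:critical} identifies the critical exponent, but we have not determined whether $\sum_gg\sup_s\beta_s(g)<\infty$ alone gives the rate $\sqrt d/n$. Finally, outside Gaussian models a variogram does not in general bound the mixing profile.

\section{Conclusion}

The effective sample size of an $n\times n$ image with range $r$ is of order $n^2/r^2$, with no logarithmic correction. Under the hypotheses of~\cite{young}, the minimax error is of order $(r/n)\sqrt{d+\log(1/\delta)}$. At fixed confidence, the same rate holds without stationarity and under one-pixel mixing of any polynomial order above two, with $r$ replaced by the root mean square of the local ranges. For log-concave profiles, the optimal dependence on the confidence level is given by~\eqref{eq:psi}.

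\end{document}
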